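\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\e}{\varepsilon}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bw}{{\bf w}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cG}{{\cal G}}
\newcommand{\Cw}{C^{\tt ow}_{q,d}}
\newcommand{\Cc}{C^{\tt ch}_{q,d}}
\newcommand{\QED}{\hfill\mbox{\rule{1.5ex}{1.5ex}}\medskip}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}{\noindent{\em Proof: }}

\begin{document}

\title{Codes against Overwriting Adversaries with Linear Delay:\\ The Capacity over Every Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
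\maketitle

\begin{abstract}
A sender transmits $n$ symbols from an alphabet of size $q$. A jammer, who sees these symbols with a delay of $dn$ steps, may overwrite $pn$ of them. The sender has private randomness but shares none with the receiver. Dey, Jaggi and Langberg found the capacity of this channel when $q$ is exponentially large in $n$, and left small alphabets open.

We determine the capacity for {\em every} fixed $q\ge2$, every $p$, and every constant $d\in(0,1]$. For $p<1/2$ it equals $1-H_q(p(q-1)/q)$ up to an explicit threshold. Beyond the threshold it is the smaller of this quantity and $\lambda_q(1-2p+d)$, for an explicit constant $\lambda_q$. For $p\ge1/2$ it is zero. The large-alphabet formula is the limit as $q\to\infty$.

Our codes are explicit. For any fixed gap to capacity and any fixed error probability, they use a constant number of random bits and are encoded and decoded in time $n\,{\rm polylog}\,n$, with very large constants.

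We also find the capacity, at every $p\ne(q-1)/(2q)$, when the jammer may write freely but wins only if he {\em changes} at most $pn$ symbols. Both characterizations extend to jam-or-listen adversaries.
\end{abstract}

\section{Introduction}

Alice has a message $u$ for Bob. She encodes it as a word $\bx=(x_1,\dots,x_n)$ over an alphabet of size $q$ and sends the symbols one after another. A jammer, Calvin, knows the code and may tamper with a $p$-fraction of the positions. How much Alice can convey depends on what Calvin knows about $\bx$ when he acts, and on what he can do to a symbol.

\paragraph{Delayed adversaries}
We study the $d$-delay online adversary of Dey, Jaggi and Langberg~\cite{DJL}, whose action at position $i$ may depend only on the symbols $x_j$ with $j\le i-dn$. His action is to {\em overwrite}: he replaces $x_i$, which he has not yet seen, by a symbol of his choice. The main theorem of~\cite{DJL} (Theorem~3 there) states that the capacity is
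\begin{equation}\label{eq:large}
\min\{1-p,\;1-2p+d\}\quad\mbox{for } p<1/2,
\end{equation}
and zero for $p\ge1/2$, provided that $q=\exp({\rm poly}(n))$. The large alphabet is central to the proof, since every symbol carries a hash of every other symbol. The problem of small alphabets, and of the binary one in particular, is posed at the end of~\cite{DJL}; see also~\cite{LJD}. We solve it here for the overwriting adversary.

\paragraph{Error model}
Over a small alphabet Calvin often writes the symbol that Alice was sending anyway, so his power can be measured in two ways. Under the {\em write budget} he may write in at most $pn$ positions. This is our main model. Under the {\em change budget} he may write anywhere, but a run counts in his favour only if the received word differs from $\bx$ in at most $pn$ positions. We denote the two capacities by $\Cw(p)$ and $\Cc(p)$. As in~\cite{DJL}, we also consider a {\em jam-or-listen} adversary, who never learns the symbols over which he writes. Throughout, Alice has private randomness, she shares none with Bob, and the error probability is that of the worst message.

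\paragraph{Our results}
Several neighbouring problems over fixed alphabets have been solved since~\cite{DJL}; see the survey~\cite{survey}. With no delay, the capacity against $pn$ changes was determined by Chen, Jaggi and Langberg~\cite{CJL15,CJL16}, building on the upper bound of Dey, Jaggi, Langberg and Sarwate~\cite{DJLS13}. Linear delay was studied in~\cite{DJLS10}. Against a delayed adversary who {\em flips} bits, the capacity is that of random noise, and for erasures a delay of one bit already has this effect~\cite{DJLS16}. The case $d=1$ is the oblivious setting of Csisz\'ar and Narayan~\cite{CN}. An overwriting adversary differs from a flipping one in that he can imitate Alice without seeing her current symbol. To our knowledge, the capacity of his channel as a function of $p$ and $d$ was not known for any fixed $q$.

Let $H_q(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x)$, and put
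\[
c(\theta)=1-H_q\Big(\frac{q-1}{q}\,\theta\Big)\quad(0\le\theta\le1),
\qquad
\lambda_q=\min_{0\le\theta<1/2}\frac{c(\theta)}{1-2\theta}.
\]
Thus $c(\theta)$ is the capacity of the memoryless channel that, with probability $\theta$, replaces its input by a uniform symbol. The function $c$ is strictly convex and decreases from $1$ to $0$. Let $\theta_q$ be the point at which the minimum is attained. For example, $\lambda_2\approx0.879$ and $\theta_2\approx0.161$.

\begin{theorem}[Write budget]\label{the:write}
For every integer $q\ge2$, every $d\in(0,1]$ and every $p\in[0,1]$,
\begin{equation}\label{eq:main}
\Cw(p)=\left\{
\begin{array}{ll}
c(p), & p<1/2,\ \ p\le d+(1-d)\theta_q,\\[2pt]
\min\{c(p),\ \lambda_q(1-2p+d)\},\quad & p<1/2,\ \ p>d+(1-d)\theta_q,\\[2pt]
0, & p\ge1/2.
\end{array}\right.
\end{equation}
Moreover, for $p<1/2$, any fixed $\e,\delta>0$ and all large $n$, there is an explicit code of rate at least $\Cw(p)-\delta$ and error probability at most $\e$ that uses $O(1)$ random bits and is encoded and decoded in time $O(n\,{\rm polylog}\,n)$. The implied constants depend on $q,p,d,\e,\delta$.
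\end{theorem}

The value~(\ref{eq:main}) is within $1/\log_2q$ of~(\ref{eq:large}), as shown in Appendix~\ref{sec:formula}. So an alphabet of constant size suffices to come within any fixed gap of the rate of~\cite{DJL}. The exponent of $n$ in our running time does not depend on $p$ or $d$, whereas that of~\cite{DJL} grows like $p/d$.

\begin{theorem}[Change budget]\label{the:change}
Let $q\ge2$, $d\in(0,1]$ and $p\in[0,1]$, and put $p'=pq/(q-1)$. If $p'<1/2$ then $\Cc(p)=\Cw(p')$, and the codes of Theorem~\ref{the:write} approach this rate. If $p'>1/2$ then $\Cc(p)=0$.
\end{theorem}

We do not treat the single point $p'=1/2$. Setting $d=0$ in the formula of Theorem~\ref{the:change} gives the zero-delay capacity of~\cite{CJL16}. In general the answer is neither that capacity nor the capacity for random noise. For instance, for $q=2$ and $p=0.225$ these two are about $0.088$ and $0.231$, while the capacity at delay $d=0.1$ is about $0.176$.

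\begin{theorem}[Jam-or-listen]\label{the:jl}
Theorems~\ref{the:write} and~\ref{the:change} hold as stated for jam-or-listen adversaries.
\end{theorem}

\paragraph{Outline of proof techniques}
The upper bound combines two known attacks. Calvin first adds random noise, then destroys a window of $dn$ symbols while he waits for his observations, and finally pushes the transmission towards a second plausible codeword. The first and last phases are the babble-and-push attack of~\cite{DJLS13}. The middle phase is from~\cite{DJL}.

Our main contribution is the matching code. It has to force Calvin to pay for the {\em whole} window, although a symbol has no room for a signature. Alice cuts the transmission into chunks and draws a short fresh key for each, as in~\cite{CJL15}. The key permutes and masks the data of its chunk. In addition, the keys drawn so far select a sparse {\em marker}, which is a small set of positions together with symbols to be sent there. Bob learns the keys by looking for markers. Scrambling the data and hiding the control information at secret positions is an idea of Guruswami and Smith~\cite{GS}.

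Since markers are sparse, Calvin can plant a false one at almost no cost. Bob exposes it by inspecting the positions where two markers {\em collide}. Calvin does not know where the true marker lies, so every other marker is as visible on its positions as elsewhere. A cheaply planted marker lacks this property, because it hides the true marker where they meet. We show that if two markers both have the property, then their strengths sum to at most about $1$. This is the constraint that signatures provide over large alphabets, and here it costs almost no rate. The test is a relative of the pairwise decoding rules of~\cite{CN,DJLS16}.

It follows that a false sequence of keys cannot differ from the true one from the start. If it branches off later, its next markers depend on a true key that Calvin has not yet seen, so they are invisible for a whole window. Bob accepts such a sequence only if the true markers are invisible there too. Counting Calvin's writes then shows that every accepted sequence agrees with the true one for long enough to decode the data.

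\paragraph{Outline}
Section~\ref{sec:defs} gives the model. Sections~\ref{sec:write} and~\ref{sec:change} prove Theorems~\ref{the:write} and~\ref{the:change}, and Section~\ref{sec:conc} lists open questions. The Appendix contains an elementary optimization and the short proof of Theorem~\ref{the:jl}.

\section{Definitions and Notation}\label{sec:defs}

The alphabet is $\Z_q$, and $q$, $p$ and $d$ do not depend on $n$. We write $[N]=\{1,\dots,N\}$, and $d_H$ denotes Hamming distance.

\head{Alice:} A code of length $n$ and rate at least $R$ has at least $q^{Rn}$ messages. The encoder maps a message $u$ and Alice's private random bits to a word $\bx\in\Z_q^n$.

\head{Calvin/Channel:} At time $i$ Calvin chooses $s_i\in\Z_q\cup\{\bot\}$. Bob receives $y_i=x_i$ if $s_i=\bot$, and $y_i=s_i$ otherwise. The choice may depend on the code, on Calvin's own randomness, and on $(x_j)_{j\le i-dn}$. A jam-or-listen adversary sees only those $x_j$ for which $s_j=\bot$. Calvin is computationally unbounded.

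\head{Bob:} The decoder maps $\by$ to an estimate $\hat u$.

\head{Code parameters:} Under the write budget, Calvin must have $s_i\ne\bot$ for at most $pn$ indices, and an error is the event $\{\hat u\ne u\}$. Under the change budget, the number of writes is unrestricted, and an error is the event $\{\hat u\ne u,\ d_H(\bx,\by)\le pn\}$. The error probability of a code is the maximum over messages and strategies. As in~\cite{DJL}, a rate $R$ is {\em achievable} if for all $\e,\delta>0$ and all large $n$ some code of rate at least $R-\delta$ has error probability at most $\e$. The capacity is the supremum of the achievable rates.

\begin{remark}
Our codes work even if Calvin knows $u$. Our upper bounds apply to all codes, efficient or not, and to the error averaged over messages. One could instead require that Calvin change at most $pn$ symbols in every run. The lower bound of Theorem~\ref{the:change} then still holds, but its upper bound uses the convention above.
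\end{remark}

\head{The rate function:} For $\alpha,\theta\in[0,1]$ and $0\le p<1/2$, let
\begin{equation}\label{eq:phi}
\Gamma(\alpha,\theta)=\alpha\theta+\frac{1-\alpha+\min\{d,1-\alpha\}}{2},
\qquad
\Phi(p)=\min\{\alpha\,c(\theta):\ \Gamma(\alpha,\theta)\le p\}.
\end{equation}
Appendix~\ref{sec:formula} shows that $\Phi(p)$ is the right-hand side of~(\ref{eq:main}). In particular it is positive. The function $\Phi$ is non-increasing. It is also right-continuous, because minimizers for $p+\zeta$ accumulate, as $\zeta\downarrow0$, at a pair that is feasible for $p$.

\head{Standard tools:} We use three known results.
\begin{itemize}
\item[(T1)] {\em Strong converse}~\cite{CK}. At a fixed rate above the capacity of a discrete memoryless channel, the probability of correctly decoding a uniform message tends to zero, uniformly over codes. This includes stochastic encoders, since one may fix the best codeword for each message.
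\item[(T2)] {\em Outer codes}~\cite{Sp,GI}. For every $\eta>0$ there is $\tau>0$ such that, for all large lengths, there is an explicit binary code of rate at least $1-\eta$ that can be encoded, and decoded from a $\tau$-fraction of errors, in time linear up to logarithmic factors.
\item[(T3)] {\em Expanders}~\cite[Section 8]{HLW}. For every $\kappa>0$ there is $A$ such that, for every perfect square $N$, there are permutations $\pi_1,\dots,\pi_A$ of $[N]$, computable in time ${\rm polylog}\,N$, with $\|\frac1A\sum_af\circ\pi_a\|_2\le\kappa\|f\|_2$ for all $f:[N]\to\mathbb{R}$ of mean zero. One takes all words of a fixed length in the Margulis--Gabber--Galil maps.
\end{itemize}

\section{Proof of Theorem~\ref{the:write}}\label{sec:write}

\noindent{\bf Proof of Upper bound:}
The case $p=0$ is trivial. Let $0<p<1/2$ and $R>\Phi(p)$. We first find $(\alpha,\theta)$ with
\[
\Gamma(\alpha,\theta)<p\quad\mbox{and}\quad\alpha c(\theta)<R.
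\]
Take a minimizer in~(\ref{eq:phi}). It has $\alpha>0$, since $\Gamma(0,\theta)\ge1/2$. If $\theta>0$, decrease $\theta$ slightly. If $\theta=0$ and $\alpha<1$, increase $\alpha$ slightly. In the remaining case $\Gamma=0$ already.

Fix a code of rate at least $R$, and let $u$ be uniform. Put $t=\lfloor\alpha n\rfloor$ and $t'=\min\{n,t+\lceil dn\rceil\}$. Calvin acts in three phases.
\begin{enumerate}
\item At each $i\le t$, independently with probability $\theta$, he writes a uniform symbol.
\item At each $t<i\le t'$ he writes an independent uniform symbol.
\item He draws a fresh pair $(u',\bx')$ from the conditional law of $(u,\bx)$ given $y_1,\dots,y_t$. At each $i>t'$, independently with probability $1/2$, he writes $x'_i$.
\end{enumerate}
The third phase respects the delay, since at any time $i>t'$ Calvin knows $y_1,\dots,y_t$. If $t'=n$, the pair $(u',\bx')$ serves only in the analysis.

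Given $y_1,\dots,y_t$, the pairs $(u,\bx)$ and $(u',\bx')$ are independent and identically distributed. The symbols of the second phase are independent of both. Each later $y_i$ is $x_i$ or $x'_i$ according to a fair coin. Hence the law of $(u,\bx,u',\bx',\by)$ is unchanged when the two pairs are exchanged. Bob's estimate cannot equal two different messages. So every event $\cE\subseteq\{u\ne u'\}$ that is determined by this tuple and invariant under the exchange satisfies
\begin{equation}\label{eq:sym}
\Pr[\hat u\ne u,\ \cE]\ge\tfrac12\Pr[\cE].
\end{equation}
Next, $\Pr[u=u']\le\E\max_v\Pr[u=v\mid y_1,\dots,y_t]$. This is the success probability of the best decoder after $t$ uses of a channel of capacity $c(\theta)$, and it is $o(1)$ by (T1). Thus Bob errs with probability at least $1/2-o(1)$. With probability $1-o(1)$ Calvin writes $(\Gamma(\alpha,\theta)+o(1))n<pn$ symbols. Making him stop when his budget runs out therefore changes the error probability by only $o(1)$.

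For $p\ge1/2$ we use the attack of~\cite{DJL}, for even $n$. Calvin draws an independent copy $(u',\bx')$ of $(u,\bx)$ and writes the first or the second half of $\bx'$, according to a fair coin. Then~(\ref{eq:sym}) holds again, so no positive rate is achievable.

\head{Proof of Lower bound:}
Let $p<1/2$ and $\e,\delta\in(0,1)$, and write $\Phi=\Phi(p)$. By right-continuity we may assume that $p$ is rational. We choose constants in the following order. None depends on $n$.
\begin{itemize}
\item Take a rational $0<\eta\le\min\{\delta,\Phi\}/12$, and let $\tau$ be given by (T2). Put $\nu=\e\tau/8$ and $B=1+\log_q(1/\eta)$. Take $\zeta>0$ with $p+\zeta<1/2$ and $\Phi(p+\zeta)\ge\Phi-\eta$.
\item Take an integer $K\ge\max\{1/d,2/\zeta\}$ such that $\eta K$ is an integer, $q^{-\eta K}\le\nu$ and $B^2/(\eta^2K)\le\nu$. Put $D=\lfloor dK\rfloor\ge1$, $b=\lfloor(\Phi-8\eta)K\log_2q\rfloor$ and $\Sigma=\{0,1\}^b$.
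\item Let $A$ be given by (T3) for $\kappa=\nu\eta/B$. Take $\mu\le\nu/K$ with $1/\mu$ a positive integer, and a rational $0<\gamma\le\min\{\zeta/12,\ \eta^2/(2q)\}$.
\item Put $Q=8q^2/(\mu^4\gamma^2)$ and $M=\lceil14K^2Q/\e\rceil$.
\end{itemize}

A {\em key} is a triple $(a,F,r)$, where $a\in[A]$, $F$ is a function from $\Sigma$ to $\Z_q$, and $r\in[M]$. A {\em node of depth $k$} is a sequence of $k$ keys, for $1\le k\le K$. A {\em chain} is a node $\rho$ of depth $K$, and $\rho_k$ denotes its prefix of depth $k$. The number $J$ of nodes is a constant.

Let $P=(q/\mu)^Jq^M$, and let $N$ be the largest square of a multiple of $P$ with $KN\le n$. The codeword consists of $K$ {\em chunks} of length $N$, followed by $n-KN=O(\sqrt n)$ zeros that Bob ignores. We write $\bx_k,\bs_k,\by_k$ for the restrictions to chunk $k$, viewed as functions on $[N]$. The symbol $\E_i$ denotes the average over $i\in[N]$.

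Each node $\sigma$ has a public {\em marker} $m^\sigma:[N]\to\Z_q\cup\{*\}$, and each $r\in[M]$ has a public {\em mask} $z^r:[N]\to\Z_q$. We require the following when $i$ is uniform in $[N]$:
\begin{quote}
All the values $m^\sigma(i)$ and $z^r(i)$ are mutually independent. Each $z^r(i)$ is uniform. Each $m^\sigma(i)$ equals any given element of $\Z_q$ with probability $\mu/q$, and equals $*$ with probability $1-\mu$.
\end{quote}
To arrange this, write $i\bmod P$ with one digit in base $q/\mu$ for each node and one digit in base $q$ for each mask. Read a node's digit as $*$ if it is at least $q$.

\head{Alice's encoder.}
Alice encodes $u$ with the code of (T2) of length $bN$, and cuts the result into {\em blocks} $v_1,\dots,v_N\in\Sigma$. She draws a uniform chain $\rho$, whose $k$th key we denote by $(a_k,F_k,r_k)$. She defines $\bw_k:[N]\to\Z_q$ by $\bw_k(\pi_{a_k}(\ell))=F_k(v_\ell)$, and sends
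\[
\bx_k(i)=\left\{\begin{array}{ll}
m^{\rho_k}(i), & m^{\rho_k}(i)\ne*,\\
\bw_k(i)+z^{r_k}(i),\quad & m^{\rho_k}(i)=*.
\end{array}\right.
\]
Since $1/K\le\eta$, the rate is at least $(1-\eta)(\Phi-9\eta)KN/n$, which exceeds $\Phi-\delta$ for large $n$.

For the analysis we fix the message and Calvin's random bits, so that only $\rho$ is random. Since $dn\ge DN$, Calvin chooses $\bs_k$ from the chunks up to $k-D$. Hence
\begin{equation}\label{eq:delay}
\mbox{$\bs_k$ is a function of the keys with indices at most $k-D$.}
\end{equation}
Let $\theta_k$ be the fraction of chunk $k$ in which he writes. His budget enters the proof only through the inequality
\begin{equation}\label{eq:budget}
\frac1K\sum_{k=1}^K\theta_k\le p+3\gamma,
\end{equation}
which holds for large $n$ because $KN/n\to1$.

\head{Measuring markers.}
For $m,y\in\Z_q$ let
\[
\psi(m,y)=\frac{q\,\one[m=y]-1}{\mu(q-1)},
\]
and let $\psi(m,y)=0$ if $m=*$ or $y=\bot$. Then $|\psi|\le1/\mu$. Also, $\psi$ has mean zero when one argument is fixed and the other is uniform in $\Z_q$. Put $h^\sigma(i)=\one[m^\sigma(i)\ne*]/\mu$, so that $\E_ih^\sigma(i)=1$. For distinct nodes $\sigma,\sigma'$ of depth $k$ define
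\begin{align*}
\beta(\sigma)&=\E_i\,\psi(m^\sigma(i),\by_k(i)),\\
\beta(\sigma\mid\sigma')&=\E_i\,h^{\sigma'}(i)\,\psi(m^\sigma(i),\by_k(i)),\\
\iota(\sigma)&=\E_i\,\psi(m^\sigma(i),\bs_k(i)).
\end{align*}
The first is the strength of the marker of $\sigma$ in the received chunk. The second is its strength on the positions of the marker of $\sigma'$. Bob can compute both. The third is the strength that Calvin has planted, and is used only in the analysis.

\begin{lemma}\label{lem:coll}
For every received word and all distinct nodes $\sigma,\sigma'$ of equal depth, $\beta(\sigma\mid\sigma')+\beta(\sigma'\mid\sigma)\le1$.
\end{lemma}
\pf Only positions where neither marker is $*$ contribute. The two markers show the same symbol on a $\mu^2/q$ fraction of the chunk, and there the summand is at most $2/\mu^2$. They show different symbols on a $\mu^2(q-1)/q$ fraction. There the received symbol matches at most one of them, so the summand is at most $(1-\frac1{q-1})/\mu^2$. The total is at most $\frac2q+\frac{q-2}q=1$. \QED

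The next lemma is the usual second-moment proof of the Johnson bound. What matters is that $Q$ does not depend on the number of functions, so that $M$ could be chosen after $Q$.

\begin{lemma}\label{lem:bessel}
Let $\cX$ be a set of size at most $2q^2$. Consider a finite family of functions $G:[N]\times\cX\to[-2/\mu^2,2/\mu^2]$ such that, for each $\xi\in\cX$, the functions $G(\cdot,\xi)$ are pairwise orthogonal. Then for every $\Xi:[N]\to\cX$, at most $Q$ members of the family satisfy $|\E_iG(i,\Xi(i))|>\gamma$.
\end{lemma}
\pf Use the inner product $\langle f,g\rangle=\E_if(i)g(i)$, and let $f_\xi$ be the indicator of $\{i:\Xi(i)=\xi\}$. Then $\E_iG(i,\Xi(i))=\sum_\xi\langle G(\cdot,\xi),f_\xi\rangle$. By the Cauchy--Schwarz and Bessel inequalities,
\[
\sum_G\big(\E_iG(i,\Xi(i))\big)^2\le|\cX|\sum_\xi\sum_G\langle G(\cdot,\xi),f_\xi\rangle^2\le|\cX|\,\frac4{\mu^4}\sum_\xi\langle f_\xi,f_\xi\rangle\le\frac{8q^2}{\mu^4}=Q\gamma^2 .
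\]
The bound follows. \QED

\begin{lemma}\label{lem:stat}
With probability at least $1-\e/2$ over Alice's chain $\rho$, the following hold for all $k\in[K]$.
\begin{itemize}
\item[(i)] $|\beta(\rho_k)-(1-\theta_k)|\le\gamma$.
\item[(ii)] $\big|d_H(\bx_k,\by_k)/N-\frac{q-1}q\theta_k\big|\le\gamma$.
\item[(iii)] Every node $\sigma\ne\rho_k$ of depth $k$ has $|\beta(\sigma)-\iota(\sigma)|\le\gamma$ and $|\beta(\sigma\mid\rho_k)-\iota(\sigma)|\le\gamma$.
\item[(iv)] If $1\le j<k<j+D$, every node $\sigma$ of depth $k$ that extends $\rho_j$ has $|\iota(\sigma)|\le\gamma$.
\end{itemize}
\end{lemma}
\pf Fix $k$, and condition on the first $k-1$ keys and on $a_k$ and $F_k$. By~(\ref{eq:delay}), this fixes the map $\Xi=(\bs_k,\bw_k)$ from $[N]$ to $\cX=(\Z_q\cup\{\bot\})\times\Z_q$. The value $r_k$ is still uniform. Let $\rho(r)$ be the node $\rho_k$ that results when $r_k=r$.

We regard functions of $i$ as random variables on the uniform space $[N]$. For a node $\sigma$ of depth $k$, put $V^\sigma=(m^\sigma,z^r)$ if $\sigma=\rho(r)$ for some $r$, and $V^\sigma=m^\sigma$ otherwise. The variables $V^\sigma$ are independent. For a {\em constant} $\xi=(s,w)\in\cX$ define
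\[
X_r=\left\{\begin{array}{ll}m^{\rho(r)},&m^{\rho(r)}\ne*,\\ w+z^r,&m^{\rho(r)}=*,\end{array}\right.
\qquad
Y_r=\left\{\begin{array}{ll}X_r,&s=\bot,\\ s,&s\ne\bot.\end{array}\right.
\]
These are functions of $V^{\rho(r)}$, and $X_r$ is uniform and independent of $h^{\rho(r)}$. When $r_k=r$, evaluating them at $i$ with $\xi=\Xi(i)$ gives $\bx_k(i)$ and $\by_k(i)$.

For (i) and (ii), consider the two families, indexed by $r$,
\[
\psi(m^{\rho(r)},Y_r)-\one[s=\bot]
\qquad\mbox{and}\qquad
\one[X_r\ne Y_r]-\tfrac{q-1}q\one[s\ne\bot].
\]
For each $\xi$, every member is a function of $V^{\rho(r)}$ with mean zero. (For $s=\bot$ the first is $h^{\rho(r)}-1$.) So each family is orthogonal.

For (iii), consider the functions, indexed by $r$ and $\sigma\ne\rho(r)$,
\[
G_{r,\sigma}=g_r\,\psi(m^\sigma,Y_r)-\psi(m^\sigma,s),
\]
once with $g_r=1$ and once with $g_r=h^{\rho(r)}$. Each $G_{r,\sigma}$ is a function of $V^{\rho(r)}$ and $V^\sigma$. Its average over $V^\sigma$ is zero, because $\psi(m^\sigma,y)$ has mean zero for each fixed $y$. Its average over $V^{\rho(r)}$ is also zero. Indeed, for $s\ne\bot$ it equals $(g_r-1)\psi(m^\sigma,s)$, and for $s=\bot$ it equals $g_r\psi(m^\sigma,X_r)$ with $X_r$ uniform and independent of $g_r$. Therefore two of these functions are orthogonal whenever their unordered pairs $\{\rho(r),\sigma\}$ differ: average their product first over a variable that occurs in only one of them. Each unordered pair arises from at most two indices $(r,\sigma)$. So for each choice of $g_r$ the functions split into two orthogonal families, in a way that does not depend on $\xi$.

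We now have six families to which Lemma~\ref{lem:bessel} applies. The differences in (i)--(iii) are exactly the averages $\E_iG(i,\Xi(i))$ of their members with $r=r_k$. Hence at most $6Q$ values of $r_k$ violate one of (i)--(iii).

For (iv) we drop the conditioning. The functions $\psi(m^\sigma,s)$, indexed by the nodes of depth $k$, are orthogonal for each $s$. By Lemma~\ref{lem:bessel} with $\Xi=\bs_k$, at most $Q$ of these nodes have $|\iota(\sigma)|>\gamma$. The list of such nodes is determined by $\bs_k$. Since $j>k-D$, it is independent of $r_j$ by~(\ref{eq:delay}). A node can extend $\rho_j$ only if the last entry of its $j$th key is $r_j$. So the list contains an extension of $\rho_j$ with probability at most $Q/M$.

Altogether the failure probability is at most $(6K+K^2)Q/M\le\e/2$. \QED

\head{Bob's decoder.}
For $\theta\in[0,1]$ and $x,y\in\Z_q$ put
\[
W_\theta(y\mid x)=(1-\theta)\one[x=y]+\theta/q,\qquad
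\Lambda_\theta(x,y)=\log_q\big(\eta+(1-\eta)\,q\,W_\theta(y\mid x)\big).
\]
Let $T=\log_q|\Sigma|+2\eta K$, so that $T\le(\Phi-6\eta)K$. Bob proceeds as follows. Step~2 is the first-crossing rule of variable-length coding, as in~\cite{PPV}.
\begin{enumerate}
\item He finds a chain $\hat\rho$ that passes the following three tests, and gives up if there is none.
\begin{itemize}
\item[(a)] {\em Budget:} $\frac1K\sum_k(1-\beta(\hat\rho_k))\le p+4\gamma$.
\item[(b)] {\em Collisions:} $\beta(\sigma)\le\beta(\sigma\mid\hat\rho_k)+2\gamma$ for every $k$ and every node $\sigma\ne\hat\rho_k$ of depth $k$.
\item[(c)] {\em Branches:} $\beta(\sigma)\le2\gamma$ whenever $1\le j<k<j+D$ and $\sigma\ne\hat\rho_k$ is a node of depth $k$ that extends $\hat\rho_j$.
\end{itemize}
\item Let $(\hat a_k,\hat F_k,\hat r_k)$ be the keys of $\hat\rho$, and let $\hat\theta_k$ be the point of $[0,1]$ nearest to $1-\beta(\hat\rho_k)$. For $\ell\in[N]$, $v\in\Sigma$ and $j\in[K]$ he computes
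\[
\hat S_j(\ell,v)=\sum_{k\le j}\Lambda_{\hat\theta_k}\Big(\hat F_k(v),\ (\by_k-z^{\hat r_k})(\pi_{\hat a_k}(\ell))\Big).
\]
For each $\ell$ he takes the least $j$ at which some $v$ has $\hat S_j(\ell,v)\ge T$, and lets $\hat v_\ell$ be such a $v$. If there is no such $j$, then $\hat v_\ell$ is arbitrary.
\item He applies the decoder of the outer code to $\hat v_1,\dots,\hat v_N$.
\end{enumerate}
The chain found in Step~1 need not be Alice's, but a long enough prefix of it is.

\begin{claim}\label{cl:chain}
Assume~(\ref{eq:budget}) and the conclusions of Lemma~\ref{lem:stat}. Then $\rho$ passes the three tests. If $\hat\rho$ also passes them, and $j$ is the length of the longest common prefix of $\rho$ and $\hat\rho$, then
\[
\sum_{k\le j}c(\theta_k)\ge(\Phi-\eta)K.
\]
\end{claim}
\pf For $\rho$, test (a) follows from (i) and~(\ref{eq:budget}), test (b) from (iii), and test (c) from (iii) and (iv).

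Put $e_k=2-\beta(\rho_k)-\beta(\hat\rho_k)$. Test (a), for both chains, gives $\frac1K\sum_ke_k\le2p+8\gamma$. We bound each $e_k$ from below.
\begin{itemize}
\item If $k\le j$, then $e_k\ge2\theta_k-2\gamma$ by (i).
\item If $k>j$, then $\rho_k\ne\hat\rho_k$. Test (b), for both chains, and Lemma~\ref{lem:coll} give
\[
\beta(\rho_k)+\beta(\hat\rho_k)\le\beta(\rho_k\mid\hat\rho_k)+\beta(\hat\rho_k\mid\rho_k)+4\gamma\le1+4\gamma .
\]
So $e_k\ge1-4\gamma$.
\item If $j\ge1$ and $j<k<j+D$, then $\rho_k$ and $\hat\rho_k$ are distinct extensions of $\rho_j=\hat\rho_j$. Test (c), for both chains, gives the stronger bound $e_k\ge2-4\gamma$.
\end{itemize}
If $j=0$, these bounds give $1\le2p+12\gamma$, which contradicts $p+\zeta<1/2$. So $j\ge1$. Put $\alpha=j/K$ and $\theta=\frac1j\sum_{k\le j}\theta_k$. Summing the bounds gives
\[
2\alpha\theta+(1-\alpha)+\min\Big\{\frac{D-1}K,\ 1-\alpha\Big\}\le2p+12\gamma .
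\]
Since $(D-1)/K\ge d-2/K$, we obtain $\Gamma(\alpha,\theta)\le p+6\gamma+1/K\le p+\zeta$. By convexity of $c$,
\[
\frac1K\sum_{k\le j}c(\theta_k)\ge\alpha c(\theta)\ge\Phi(p+\zeta)\ge\Phi-\eta,
\]
as required. \QED

To analyze Step~2 we use idealized scores, which are computed from the true keys and ignore the markers. For a block index $\ell$ put $i_k=\pi_{a_k}(\ell)$, and let
\[
\tilde y_k=\left\{\begin{array}{ll}F_k(v_\ell),&\bs_k(i_k)=\bot,\\ \bs_k(i_k)-z^{r_k}(i_k),&\bs_k(i_k)\ne\bot,\end{array}\right.
\qquad
S_j(\ell,v)=\sum_{k\le j}\Lambda_{\theta_k}(F_k(v),\tilde y_k).
\]
Call $\ell$ {\em good} if
\begin{itemize}
\item[(G1)] $m^{\rho_k}(i_k)=*$ for all $k$;
\item[(G2)] $S_j(\ell,v)<T-\eta K$ for all $j$ and all $v\ne v_\ell$;
\item[(G3)] $S_j(\ell,v_\ell)\ge\sum_{k\le j}c(\theta_k)-4\eta K$ for all $j$.
\end{itemize}

\begin{lemma}\label{lem:good}
With probability at least $1-\e/2$ over $\rho$, at most $\tau N$ indices $\ell$ are not good.
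\end{lemma}
\pf Let $\ell$ be uniform and independent of $\rho$. We show that $\ell$ fails to be good with probability at most $4\nu=\e\tau/2$. The lemma then follows from Markov's inequality. Let $\cG_k$ be the $\sigma$-field generated by $\ell$ and the first $k$ keys. By~(\ref{eq:delay}), $\bs_k$ and $\theta_k$ are $\cG_{k-1}$-measurable.

Each marker occupies a $\mu$-fraction of its chunk, and each $\pi_a$ is a permutation. So (G1) fails with probability at most $K\mu\le\nu$.

For (G2), fix $\ell$ and $v\ne v_\ell$. Given $\cG_{k-1}$ and $\tilde y_k$, the symbol $F_k(v)$ is uniform. The average of $q^{\Lambda_\theta(x,y)}$ over $x$ is $1$. Hence $q^{S_j(\ell,v)}$ is a nonnegative martingale of mean $1$. By the maximal inequality, it ever reaches $q^{T-\eta K}=|\Sigma|q^{\eta K}$ with probability at most $q^{-\eta K}/|\Sigma|$. So (G2) fails with probability at most $q^{-\eta K}\le\nu$.

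For (G3), let $L_k=\Lambda_{\theta_k}(F_k(v_\ell),\tilde y_k)$, and let
\[
\phi_k=\Pr[\bs_k(i_k)\ne\bot\mid\cG_{k-1}]=\frac1A\sum_a\one[\bs_k(\pi_a(\ell))\ne\bot].
\]
Given the first $k-1$ keys, $\ell$ is still uniform. Applying (T3) to $\one[\bs_k\ne\bot]-\theta_k$ gives $\E|\phi_k-\theta_k|\le\kappa$. The symbol $F_k(v_\ell)$ is uniform given $\cG_{k-1}$, $a_k$ and $r_k$. Therefore
\[
\Pr[\tilde y_k\ne F_k(v_\ell)\mid\cG_{k-1}]=\tfrac{q-1}q\,\phi_k .
\]
The value $\Lambda_\theta(x,y)$ depends on $x$ and $y$ only through whether they are equal, and it lies in the interval $[1-B,1]$. Moreover
\[
\sum_yW_\theta(y\mid x)\Lambda_\theta(x,y)\ge\sum_yW_\theta(y\mid x)\log_q\big((1-\eta)qW_\theta(y\mid x)\big)=c(\theta)+\log_q(1-\eta)\ge c(\theta)-2\eta .
\]
Under $W_\theta$ the probability that $y\ne x$ is $\frac{q-1}q\theta$. It follows that
\[
\E[L_k\mid\cG_{k-1}]\ge c(\theta_k)-2\eta-B|\phi_k-\theta_k| .
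\]
By Markov's inequality, $\sum_kB|\phi_k-\theta_k|$ exceeds $\eta K$ with probability at most $B\kappa/\eta=\nu$. By Kolmogorov's inequality, the martingale $\sum_{k\le j}(L_k-\E[L_k\mid\cG_{k-1}])$ ever exceeds $\eta K$ in absolute value with probability at most $B^2/(\eta^2K)\le\nu$. Outside these two events (G3) holds. \QED

\begin{claim}\label{cl:dec}
If~(\ref{eq:budget}) and the conclusions of Lemmas~\ref{lem:stat} and~\ref{lem:good} hold, then $\hat u=u$.
\end{claim}
\pf By Claim~\ref{cl:chain}, Step~1 finds a chain $\hat\rho$. Let $j$ be as in that claim, and let $\ell$ be good. For $k\le j$ Bob uses the true key, so by (G1) the second argument of $\Lambda$ in Step~2 is $\tilde y_k$. Also $|\hat\theta_k-\theta_k|\le\gamma$ by Lemma~\ref{lem:stat}(i). We have $|\partial\Lambda_\theta/\partial\theta|\le q/(\eta\ln q)\le2q/\eta$ and $\gamma\le\eta^2/(2q)$. Hence
\[
|\hat S_{j'}(\ell,v)-S_{j'}(\ell,v)|\le\eta K\qquad\mbox{for all $j'\le j$ and all $v$.}
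\]
By (G2), no $v\ne v_\ell$ reaches the threshold $T$ within the first $j$ chunks. By (G3) and Claim~\ref{cl:chain}, $\hat S_j(\ell,v_\ell)\ge(\Phi-6\eta)K\ge T$. So $\hat v_\ell=v_\ell$, whatever the later keys of $\hat\rho$ are. At most a $\tau$-fraction of the bits passed to the outer decoder are therefore wrong, and it returns $u$. \QED

The error probability is thus at most $\e$. Alice's only randomness is a uniform element of a set of constant size. It can be sampled to within statistical distance $\e$ from $O(1)$ fair bits, and we absorb this loss by starting from $\e/2$.

There are constantly many nodes, so Step~1 computes constantly many averages over $[N]$. Step~2 compares $q^{\hat S_j(\ell,v)}$ with the integer $q^T$. For each $\ell$ this takes constantly many operations on rationals of $O(\log n)$ bits. Together with (T2) and (T3), this gives the stated running times. \QED

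\section{Proof of Theorem~\ref{the:change}}\label{sec:change}

\noindent{\bf Proof of Upper bound:}
The case $p=0$ is trivial. If $0<p'<1/2$ and $R>\Phi(p')$, Calvin runs the three-phase attack of Section~\ref{sec:write}, without ever stopping, for a pair with $\Gamma=\Gamma(\alpha,\theta)<p'$ and $\alpha c(\theta)<R$. If $p'>1/2$ and $R>0$, he runs only the third phase, with $t=t'=0$, and we put $\Gamma=1/2$. In both cases~(\ref{eq:sym}) holds and $\Pr[u=u']=o(1)$. Fix $\omega>0$ with $(1+\omega)\Gamma<p'$.

Let $Z$ be the number of indices $i>t'$ with $x_i\ne x'_i$. Given $y_1,\dots,y_t$, the symbols $x_i$ and $x'_i$ are independent and identically distributed, so they differ with probability at most $(q-1)/q$. By Markov's inequality,
\[
\Pr\Big[Z\le(1+\omega)\tfrac{q-1}q(n-t')\Big]\ge\frac{\omega}{1+\omega}.
\]
Hoeffding's inequality, applied to the first two phases and then to the coins of the third, shows that with probability $1-o(1)$
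\[
d_H(\bx,\by)\le\tfrac{q-1}q\,(\theta t+t'-t)+\tfrac12Z+n^{2/3}.
\]
By symmetry the same holds for $d_H(\bx',\by)$. When $Z$ obeys the bound above, the right-hand side is at most $(1+\omega)\frac{q-1}q\Gamma n+o(n)<pn$. So the event
\[
\cE=\{u\ne u',\ d_H(\bx,\by)\le pn,\ d_H(\bx',\by)\le pn\}
\]
has probability at least $\omega/(1+\omega)-o(1)$. It is invariant under the exchange of the two pairs. By~(\ref{eq:sym}), the error probability is bounded away from zero.

\head{Proof of Lower bound:}
Let $p'<1/2$, and use the code of Section~\ref{sec:write} with $p'$ in place of $p$. Lemmas~\ref{lem:stat} and~\ref{lem:good} assume nothing about the number of writes, so their conclusions hold together with probability at least $1-\e$. If they hold and $d_H(\bx,\by)\le pn$, then Lemma~\ref{lem:stat}(ii) gives, for large $n$,
\[
\frac1K\sum_k\theta_k\le\frac q{q-1}\Big(\frac{pn}{KN}+\gamma\Big)\le p'+3\gamma .
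\]
This is~(\ref{eq:budget}) for $p'$, so $\hat u=u$ by Claim~\ref{cl:dec}. \QED

\section{Conclusion}\label{sec:conc}

We have determined the capacity against an overwriting adversary with linear delay over every fixed alphabet, and approached it with codes that run in near-linear time. The constants in our construction are enormous as functions of the gap to capacity and of the error probability. It would be interesting to make this dependence polynomial, and to obtain exponentially small error with efficient codes. Under the change budget, the point $p=(q-1)/(2q)$ remains open, as does the variant in which the budget must be respected in every run.

\appendix

\section{Evaluation of the rate function}\label{sec:formula}

Let $p<1/2$. We split the minimum in~(\ref{eq:phi}) into two ranges of $\alpha$.

If $\alpha\ge1-d$, then $\Gamma=\alpha\theta+1-\alpha$. Since $c$ is convex and decreasing with $c(1)=0$, every feasible pair has $\alpha c(\theta)\ge c(\Gamma)\ge c(p)$. Equality holds at $(\alpha,\theta)=(1,p)$. This settles the case $d=1$, so assume $d<1$.

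If $\alpha\le1-d$, the constraint $\Gamma\le p$ reads $\alpha(1-2\theta)\ge1-2p+d$. It can be met exactly when $\theta\le\theta^*$, where $\theta^*=(p-d)/(1-d)<1/2$. This range is therefore empty if $\theta^*<0$. Otherwise its minimum is
\[
(1-2p+d)\min_{0\le\theta\le\theta^*}g(\theta),\qquad g(\theta)=\frac{c(\theta)}{1-2\theta}.
\]
If $\theta^*>\theta_q$, that is, if $p>d+(1-d)\theta_q$, this equals $\lambda_q(1-2p+d)$. Suppose instead that $0\le\theta^*\le\theta_q$. The sublevel sets of $g$ are intervals, because $c$ is convex. So $g$ is non-increasing on $[0,\theta_q]$, and the minimum is attained at $\theta=\theta^*$ and $\alpha=1-d$. This pair also lies in the first range, so its value is at least $c(p)$. Hence $\Phi(p)$ is the right-hand side of~(\ref{eq:main}).

Finally, $1-\theta-1/\log_2q\le c(\theta)\le1-\theta$. With $1-\theta$ in place of $c(\theta)$, the function $g$ has minimum $1$ at $\theta=0$, and the same computation gives~(\ref{eq:large}). Therefore
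\[
0\le\min\{1-p,\ 1-2p+d\}-\Phi(p)\le\frac1{\log_2q}.
\]

\section{Proof of Theorem~\ref{the:jl}}

The lower bounds carry over because a jam-or-listen adversary is a special case of a delayed one. In the attacks of Sections~\ref{sec:write} and~\ref{sec:change}, the only observations Calvin uses are $y_1,\dots,y_t$. Each of these is either a symbol that he wrote himself or a symbol of Alice's over which he did not write. So a jam-or-listen adversary can carry out the same attacks. \QED

\end{document}
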